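# Zero Duality Gap and Attainment without the Full Closed Convex Hull

Claude

*Autonomous unpublished manuscript*

Ernst and Volle characterized the min-sup property of a non-convex problem by means of the closed convex hull of its projected epigraph. We show that, when the dual value is finite, the weak closure of the convex combinations of $\delta+1$ points suffices. Here $\delta\le+\infty$ counts the directions in which the dual objective has a kink at its possibly unattained supremum. For Banach parameter spaces, we determine all closed convex sets of dimension at least two within which the closed convex hull can always be replaced by the closed $k$-point hull, by the convex hull of the closure, or by the barycentric hull. For value functions with a prescribed bounded closed convex domain, the exact answer involves a weakening of the Attouch–Brezis condition and the space $\ell_1$.

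*Keywords:* Dual optimization, min-sup property, point of continuity, barycenter, constraint qualification

*Mathematics Subject Classification:* 49N15, 90C26, 46A55, 46B20

## 1. Introduction and notation.

Let $X$ be a nonempty set, $U$ a real separated locally convex space with dual $U^*$, and $F:X\times U\to\overline{\mathbb R}$ a function with value function $m(u):=\inf_{x\in X}F(x,u)$. We study the problem

$$(P)\qquad \text{minimize } F(x,0)\text{ over } x\in X$$

and its Lagrangian dual

$$(D)\qquad \text{maximize } -m^*(u^*)\text{ over } u^*\in U^*.$$

Our subject is the min-sup property

$$(MS)\qquad -\infty<\sup(D)=\min(P)\le+\infty .$$

We write $(H_F)$ for the assumption $\sup(D)>-\infty$, and set

$$\mathcal A_F:=\{(u,t)\in U\times\mathbb R:\ F(x,u)\le t\text{ for some }x\in X\},\qquad \Lambda:=\{0\}\times\mathbb R .$$

### 1.1. Known results.

The following theorem extends to arbitrary data a closedness criterion of Boţ [5] for convex problems.

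**Proposition 1.1** (Ernst and Volle [8, Theorem 2.3]). *Under $(H_F)$, property $(MS)$ is equivalent to $(\overline{\mathrm{co}}\,\mathcal A_F)\cap\Lambda=\mathcal A_F\cap\Lambda$.*

Criteria of this type were later obtained for robust duality [6]; for nonlinear multipliers, see [2]. To verify the condition of Proposition 1.1, one must control limits of convex combinations of arbitrary length. Less is needed in some special cases.

In $\mathbb R^n$, Carathéodory's theorem bounds the length, and Benoist and Hiriart-Urruty [3] describe the limits for epi-pointed functions. Lin, Lin and Troyanski [11] proved that an extreme point of a bounded closed convex set in a Banach space is denting if it is a point of continuity; see [9] for locally convex spaces. On the dual side there is a result of Solov'ev [16], quoted here from [8, Proposition 1.5].

**Proposition 1.2.** *If $U$ is normed, $m$ is lower semi-continuous at $0$, and $m^*$ is Fréchet differentiable at a minimizer, then $\inf(P)=\max(D)$.*

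Limits can also be replaced by measures. Ruf and Schmidt [15] do so under compactness and growth assumptions. The work closest to ours concerns $\mu$-compact sets, those for which compact sets have compact preimages under the barycenter map. We state it for Banach spaces.

**Proposition 1.3** (Protasov and Shirokov [13, Proposition 6]). *Let $C$ be bounded, closed, convex, separable and $\mu$-compact, and let $f$ be lower semi-continuous and bounded below on $C$. For $u\in C$, the value $\overline{\mathrm{co}}f(u)$ is the minimum of $\int f\,d\mu$ over the probabilities on $C$ with barycenter $u$.*

They prove a converse within the class of pointwise $\mu$-compact sets, and show that this restriction cannot simply be dropped [13, Proposition 7 and Remark 3].

### 1.2. Description of the results and plan.

Let $\mathrm{co}_kA$ be the set of convex combinations of at most $k$ points of $A$, and $\mathrm{co}_\infty A:=\mathrm{co}\,A$. In Section 2 we attach to a dual problem of finite value an index $\delta\in\{0,1,\dots,\infty\}$. Theorem 2.2 replaces $\overline{\mathrm{co}}\,\mathcal A_F$ by the weak closure of $\mathrm{co}_{\delta+1}\mathcal A_F$, with no compactness, completeness or dual attainment. For $\delta=\infty$ this is Proposition 1.1, and the case $\delta=0$ yields Proposition 1.2. The number $\delta+1$ is optimal.

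We then determine how far the criterion can be weakened in a Banach space when only the domain of $m$ is known.

**Definition 1.4.** Let $U$ be a Banach space, let $F$ satisfy $(H_F)$, and let $k\ge1$ be an integer. Put

$$\mathcal H_k:=\overline{\mathrm{co}_k\mathcal A_F},\qquad \mathcal H_{\rm co}:=\mathrm{co}\big(\overline{\mathcal A_F}\big),$$

$$\mathcal H_{\rm bar}:=\Big\{(u,t):\ \int\overline m\,d\mu\le t\text{ for some probability }\mu\text{ with barycenter }u\Big\}.$$

For $\#\in\{k,\mathrm{co},\mathrm{bar}\}$, the *test* $(T_\#)$ is the equality $\mathcal H_\#\cap\Lambda=\mathcal A_F\cap\Lambda$. It is *exact* on a class of functions if it is equivalent to $(MS)$ for every $F$ in the class.

For a closed convex set $C\ni0$, let $\mathcal F(C)$ be the class of all $F$, with $X$ arbitrary, that satisfy $(H_F)$ and $\operatorname{dom}m\subset C$. Let $\mathcal F_0(C)$ be the subclass for which $\operatorname{dom}m=C$.

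Theorem 3.2 characterizes the exactness of each test on $\mathcal F(C)$ when $\dim C\ge2$, and that of $(T_k)$ on $\mathcal F_0(C)$. Theorem 4.1 characterizes the exactness of the other two tests on $\mathcal F_0(C)$ when $C$ is bounded. In Banach spaces, these results replace the sufficient condition of Proposition 1.3 by necessary and sufficient ones. Section 5 gives an application to the penalty method.

### 1.3. Notation and requirements.

We use the convex analysis of [17] and the measure theory of [4]. The lower semi-continuous hull of $m$ is $\overline m$, so that $\overline{\mathcal A_F}=\operatorname{epi}\overline m$. We write $\beta=\beta(m):=m^{**}(0)=\sup(D)$. Under $(H_F)$, the function $m$ has a continuous affine minorant, and

$$\overline{\mathrm{co}}\,\mathcal A_F=\operatorname{epi}m^{**},\qquad (\overline{\mathrm{co}}\,\mathcal A_F)\cap\Lambda=\{0\}\times[\beta,+\infty[. \tag{1}$$

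If $\beta=+\infty$, then $(MS)$ and all the tests hold. If $\beta\in\mathbb R$, then $(MS)$ means that $(0,\beta)\in\mathcal A_F$.

A point $z$ of a set is a *point of continuity* if every net in the set that converges weakly to $z$ converges to $z$. All probabilities are Radon. A probability $\mu$ has *barycenter* $u$ if every $u^*\in U^*$ is $\mu$-integrable, with integral $\langle u^*,u\rangle$.

Section 4 uses two theorems on $\ell_1$.

- Rosenthal [14]: a bounded sequence in a Banach space has a subsequence that is either weakly Cauchy or equivalent to the usual basis of $\ell_1$.
- Odell and Rosenthal [12]: if a separable Banach space $G$ contains no isomorphic copy of $\ell_1$, then every element of $G^{**}$ is the weak* limit of a sequence from $G$.

## 2. A sharper characterization of the min-sup property.

Assume that $\beta\in\mathbb R$ and set $g:=m^*+\beta$. This function is convex, and $\inf g=0$.

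**Definition 2.1.** Let $N_F$ be the set of all $v^*\in U^*$ such that, for every $\varepsilon>0$, there are $u^*\in U^*$ and $s>0$ with

$$g(u^*+sv^*)\le\varepsilon s,\qquad g(u^*-sv^*)\le\varepsilon s. \tag{2}$$

The *index* $\delta=\delta(F)$ is the codimension of $N_F$ in $U^*$.

The set $N_F$ is indeed a linear subspace. It contains $0$ and is stable under scalar multiplication. Suppose that $(u_i^*,s_i)$ satisfies (2) for $v_i^*$, $i=1,2$, and put $s:=(1/s_1+1/s_2)^{-1}$. Averaging with the weights $s/s_i$ gives (2) for $v_1^*+v_2^*$, with $2\varepsilon$ in place of $\varepsilon$.

**Theorem 2.2.** *Let $U$ be a separated locally convex space and let $\sup(D)\in\mathbb R$. Let $\mathcal H$ be the weak closure of $\mathrm{co}_{\delta+1}\mathcal A_F$. Then*

$$\sup(D)=\min\{t:(0,t)\in\mathcal H\},$$

*and $(MS)$ holds if and only if $\mathcal H\cap\Lambda=\mathcal A_F\cap\Lambda$.*

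*The weak closure may be replaced by the closure if $(0,\sup(D))$ is a point of continuity of $\overline{\mathrm{co}}\,\mathcal A_F$. This is the case when $0$ is a point of continuity of a closed convex set containing $\operatorname{dom}m$.*

**Proof of Theorem 2.2.** Set $z:=(0,\beta)$. By (1), the first part reduces to $z\in\mathcal H$. The second part then follows from the definition of a point of continuity. The case $\delta=\infty$ is (1), so let $e_1^*,\dots,e_\delta^*$ span a complement of $N_F$.

For every $w^*\in\operatorname{dom}g$,

$$t-\beta-\langle w^*,u\rangle+g(w^*)\ge0\qquad\forall (u,t)\in\overline{\mathrm{co}}\,\mathcal A_F. \tag{3}$$

Hence (2) implies

$$|\langle v^*,u\rangle|\le\varepsilon+\frac{t-\beta-\langle u^*,u\rangle}{s}\qquad\forall (u,t)\in\overline{\mathrm{co}}\,\mathcal A_F. \tag{4}$$

The right-hand side is continuous and affine, and equals $\varepsilon$ at $z$.

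Fix $\varepsilon>0$ and a finite set $V\subset N_F$. Choose $w^*$ with $g(w^*)\le\varepsilon$, and write $w^*=v_0^*+e^*$ with $v_0^*\in N_F$ and $e^*\in\operatorname{span}\{e_i^*\}$. By (3), the function

$$\ell_0(u,t):=t-\beta-\langle w^*,u\rangle+\varepsilon$$

is nonnegative on $\mathrm{co}\,\mathcal A_F$. Adding finitely many inequalities (4), with sufficiently small tolerances, gives a continuous affine function $\ell$ with $\ell(z)\le2\varepsilon$ and

$$\ell_0(u,t)+\sum_{v^*\in V\cup\{v_0^*\}}|\langle v^*,u\rangle|\le\ell(u,t)\qquad\forall(u,t)\in\mathrm{co}\,\mathcal A_F. \tag{5}$$

Since $z\in\overline{\mathrm{co}}\,\mathcal A_F$, some convex combination $(u',t')$ of points $(u_j,t_j)\in\mathcal A_F$, $1\le j\le n$, satisfies

$$\ell(u',t')<3\varepsilon,\qquad|\langle e^*,u'\rangle|<\varepsilon,\qquad|\langle e_i^*,u'\rangle|<\varepsilon\quad(1\le i\le\delta).$$

As in Carathéodory's theorem, minimize $\sum_j\lambda_j\ell(u_j,t_j)$ over the nonempty polytope

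$$\lambda\ge0,\qquad\sum_j\lambda_j=1,\qquad\sum_j\lambda_j\langle e_i^*,u_j\rangle=\langle e_i^*,u'\rangle\quad(1\le i\le\delta).$$

A minimizing vertex has at most $\delta+1$ nonzero coordinates. It gives a point $(u,t)\in\mathrm{co}_{\delta+1}\mathcal A_F$ with $\ell(u,t)<3\varepsilon$, $|\langle e^*,u\rangle|<\varepsilon$ and $|\langle e_i^*,u\rangle|<\varepsilon$. By (5), $|\langle v^*,u\rangle|<3\varepsilon$ for $v^*\in V$, and

$$|t-\beta|\le\ell_0(u,t)+|\langle v_0^*,u\rangle|+|\langle e^*,u\rangle|+\varepsilon<5\varepsilon .$$

As $N_F$ and the $e_i^*$ span $U^*$, every weak neighborhood of $z$ meets $\mathrm{co}_{\delta+1}\mathcal A_F$. $\square$

**Remark 2.3.** The domain of $m$ gives an upper bound for $\delta$. Suppose that for every $\varepsilon>0$ there is $u^*$ with

$$|\langle v^*,u\rangle|\le\varepsilon+\langle u^*,u\rangle\qquad\forall u\in\operatorname{dom}m .$$

If $g(w^*)\le\varepsilon$, then $g(w^*-u^*\pm v^*)\le2\varepsilon$, so $v^*\in N_F$. In particular, $N_F$ contains every functional that is nonnegative on $\operatorname{dom}m$.

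**Remark 2.4.** Let $U$ be normed and let $m^*$ be Fréchet differentiable at a minimizer $u^*$. For each $\varepsilon$, a single $s$ satisfies (2) for all $\|v^*\|\le1$. Hence $\delta=0$, and (4) holds with $\|u\|$ on the left, so $z$ is a point of continuity. Theorem 2.2 gives $\sup(D)=\overline m(0)$, which implies Proposition 1.2.

## 3. The sets on which the weaker tests are exact.

In this section and the next, $U$ is a Banach space and $C\ni0$ is a closed convex subset. Put

$$K:=C\cap(-C),\qquad E:=\bigcup_{n\ge1}nK,\qquad\Phi:=C\cap E .$$

Then $\Phi$ is the smallest face of $C$ containing $0$, and $E$ is its linear span. A point $u\in C$ lies in $\Phi$ exactly when $-su\in C$ for some $s>0$. Consequently,

$$\text{every atom of a probability on $C$ with barycenter $0$ lies in }\Phi. \tag{6}$$

Indeed, if $u$ has mass $\theta\in\,]0,1[$, the normalized remainder has barycenter $-\theta u/(1-\theta)$, which belongs to $C$.

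**Definition 3.1.** The set $C$ is *tight at $0$* if, for every $\varepsilon>0$, there are a nonempty finite set $Y\subset U$ and $u^*\in U^*$ such that

$$\min\{1,d(u,Y)\}\le\varepsilon+\langle u^*,u\rangle\qquad\forall u\in C. \tag{7}$$

This is a one-point form of $\mu$-compactness, expressed without measures. Compact sets satisfy it with $u^*=0$.

Tightness implies that $0$ is a point of continuity. To see this, let $(u_i)$ be a weakly null net in $C$ and let $\varepsilon<1/2$. Eventually $d(u_i,Y)<2\varepsilon$. Any $y\in Y$ lying within $2\varepsilon$ of a cofinal set of the $u_i$ has $\|y\|\le2\varepsilon$. So eventually $\|u_i\|\le4\varepsilon$.

**Theorem 3.2.** *Let $C\ni0$ be a closed convex subset of a Banach space.*

*(a) The test $(T_k)$ is exact on $\mathcal F(C)$ if and only if $0$ is a point of continuity of $C$ and $\dim\Phi<k$. The same condition characterizes its exactness on $\mathcal F_0(C)$.*

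*(b) The test $(T_{\rm co})$ is exact on $\mathcal F(C)$ if $0$ is a point of continuity of $C$ and $\Phi$ is finite-dimensional and bounded. The converse holds when $\dim C\ge2$.*

*(c) The test $(T_{\rm bar})$ is exact on $\mathcal F(C)$ if $C$ is tight at $0$ and $\Phi$ contains no half-line. The converse holds when $\dim C\ge2$. When $\Phi\ne C$, the condition is already necessary for exactness on $\mathcal F_0(C)$.*

Two lemmas prepare the proof. Set $\beta_\#(m):=\inf\{t:(0,t)\in\mathcal H_\#\}$, a quantity that depends only on $\overline m$. By Jensen's inequality,

$$\overline{\mathcal A_F}\subset\mathcal H_\#\subset\overline{\mathrm{co}}\,\mathcal A_F .$$

Thus $\beta\le\beta_\#$, and $(MS)$ implies every test. Since $\mathcal H_{\rm co}\subset\mathcal H_{\rm bar}$, exactness of $(T_{\rm co})$ implies that of $(T_{\rm bar})$.

**Lemma 3.3.** *(i) If $(H_F)$ holds and $\beta_\#(m)=\beta(m)$, then $(T_\#)$ implies $(MS)$.*

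*(ii) Let $f:U\to[0,+\infty]$ be lower semi-continuous, with $\beta(f)<\beta_\#(f)$. Then some $F\ge0$ with $\operatorname{dom}m=\operatorname{dom}f\cup\{0\}$ satisfies $(T_\#)$ but not $(MS)$.*

**Proof of Lemma 3.3.** (i) We may assume $\beta\in\mathbb R$. By $(T_\#)$, the point $(0,\beta)$ is a limit of points of $\mathcal A_F$. It therefore lies in $\mathcal H_\#\cap\Lambda\subset\mathcal A_F$.

(ii) Choose a real $\gamma$ with $0\le\beta(f)<\gamma\le\beta_\#(f)$, and note that $\gamma\le f(0)$. Let $m$ equal $\gamma$ at $0$ and $f$ elsewhere. This function is lower semi-continuous. Take $X$ to be a singleton and $F=m$. Since $\beta(m)\le\beta(f)<m(0)$, property $(MS)$ fails.

It remains to prove $\beta_\#(m)\ge\gamma$. Let $\mu$ have barycenter $u$ and satisfy $\int m\,d\mu\le\gamma-\eta$ with $\eta>0$. As $m\ge0$, the mass $\theta:=\mu(U\setminus\{0\})$ is at least $\eta/\gamma$. The normalized restriction $\nu$ of $\mu$ to $U\setminus\{0\}$ has barycenter $u/\theta$, has no larger support, and satisfies $\int f\,d\nu\le\gamma-\eta$.

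Apply this to one measure if $\#$ is co or bar, and to a sequence of measures with barycenters tending to $0$ if $\#=k$. It shows that $\beta_\#(m)<\gamma$ would force $\beta_\#(f)<\gamma$. $\square$

For a closed set $S\subset C$ and a continuous function $w\ge0$, let $f_{S,w}$ equal $0$ on $S$, $w$ on $C\setminus S$, and $+\infty$ outside $C$. It is lower semi-continuous with domain $C$.

**Lemma 3.4.** *Let $0$ be a point of continuity of $C$.*

*(i) If $v^*\in U^*$ vanishes on $E$, then for every $\varepsilon>0$ there is $u^*\in U^*$ with $|v^*|\le\varepsilon+u^*$ on $C$.*

*(ii) Suppose that $\Phi$ contains no half-line, and let $a_n,b_n\in C$ satisfy $a_n+b_n\to0$. Then $(a_n)$ is relatively compact. In particular, $K$ is compact. If moreover $a_n\in\theta_nC$ with $0\le\theta_n\to0$, then $a_n\to0$.*

**Proof of Lemma 3.4.** We begin with an observation. Let nets $(a_i)$ and $(b_j)$ in $C$ converge pointwise on $U^*$ to linear forms $\xi$ and $-\xi$. The product net $(a_i+b_j)/2$ is weakly null, hence norm null. So $(a_i)$ is Cauchy, and it converges in norm to a point of $K$, which represents $\xi$.

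(i) Let $C^\circ:=\{u^*:u^*\le1\text{ on }C\}$ and $B:=C^\circ-C^\circ$. Suppose that $2v^*/\varepsilon\notin B$. Then there is a linear form $\xi$ on $U^*$, not necessarily continuous, with $|\xi|\le1$ on $B$ and $\xi(v^*)\ne0$. This is clear if $v^*\notin\operatorname{span}B$. Otherwise, apply the Hahn–Banach theorem to the gauge of $B$ on its span, and extend linearly.

By the bipolar theorem for $U^*$ and its algebraic dual, both $\xi$ and $-\xi$ are pointwise limits of nets from $C$. The observation gives $\xi\in K$, which contradicts $\xi(v^*)\ne0$.

Thus $2v^*/\varepsilon=p_1-p_2$ with $p_1,p_2\in C^\circ$. On $C$ we obtain $2|v^*|/\varepsilon\le(1-p_1)+(1-p_2)$, as required.

(ii) If $(a_n)$ is bounded, every subsequence has a weak* convergent subnet in $U^{**}$. By the observation, it has a norm cluster point in $K$.

If $\|a_n\|\to\infty$ along a subsequence, apply the bounded case to $a_n/\|a_n\|$ and $b_n/\|a_n\|$. A cluster point $h$ of the first sequence has norm one and satisfies $\pm\rho h\in C$ for all $\rho>0$, which is excluded.

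Finally, if $a_n\in\theta_nC$, any cluster point $a\in K$ satisfies $\rho a\in C$ for all $\rho>0$. Hence $\mathbb R_+a\subset\Phi$ and $a=0$. $\square$

**Proof of Theorem 3.2.** For sufficiency, let $F\in\mathcal F(C)$ with $\beta\in\mathbb R$, and let $\alpha$ be a continuous affine minorant of $m$. By Lemma 3.3(i), it is enough to prove $\beta_\#\le\beta$.

*Sufficiency in (a).* Lemma 3.4(i) and Remark 2.3 give $\delta\le\dim E<k$. Apply the second part of Theorem 2.2.

*Sufficiency in (b).* With $k:=\dim\Phi+1$, the preceding step gives convex combinations

$$\sum_{i=1}^k\lambda_{i,n}(u_{i,n},t_{i,n})\to(0,\beta),\qquad(u_{i,n},t_{i,n})\in\mathcal A_F .$$

The numbers $r_{i,n}:=\lambda_{i,n}(t_{i,n}-\alpha(u_{i,n}))$ are nonnegative, and their sum tends to $\beta-\alpha(0)$. Apply Lemma 3.4(ii) to $\lambda_{i,n}u_{i,n}$ and $\sum_{j\ne i}\lambda_{j,n}u_{j,n}$. Along a subsequence,

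$$\lambda_{i,n}\to\lambda_i,\qquad r_{i,n}\to r_i,\qquad\lambda_{i,n}u_{i,n}\to a_i,$$

with $a_i=0$ whenever $\lambda_i=0$.

For $\lambda_i>0$, the points $(u_{i,n},t_{i,n})$ therefore converge to some $(u_i,t_i)\in\overline{\mathcal A_F}$. Summing over these indices gives $\sum\lambda_iu_i=0$ and $\sum\lambda_it_i=\alpha(0)+\sum r_i\le\beta$. By (1) and (6),

$$(0,\beta)\in\mathrm{co}_{\dim\Phi+1}\big(\overline{\mathcal A_F}\cap(\Phi\times\mathbb R)\big). \tag{8}$$

*Sufficiency in (c).* We follow the compactness method behind Proposition 1.3. The additional difficulty is to preserve the barycenter when $C$ is unbounded.

By (1), there are finitely supported probabilities $\mu_n$ on $C$ whose barycenters tend to $0$, with $\limsup\int m\,d\mu_n\le\beta$. Given $\eta\in\,]0,1[$, integrate (7) with $\varepsilon=\eta^2/2$. We obtain $\mu_n\{d(\cdot,Y)\ge\eta\}<\eta$ for large $n$, and for all $n$ after adding finitely many points to $Y$. As $C$ is complete, $(\mu_n)$ is uniformly tight. By Prokhorov's theorem, we may assume that it converges narrowly to a probability $\mu$ on $C$.

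For a continuous $\psi:C\to[0,1]$ with bounded support, put $a(\psi):=\int\psi(u)u\,d\mu$. Then $a(\psi)$ is the weak limit of $\int\psi(u)u\,d\mu_n$, and $-a(\psi)$ is the weak limit of $\int(1-\psi(u))u\,d\mu_n$. Therefore

$$a(\psi)\in K,\qquad -a(\psi)\in\theta C\quad\text{for all }\theta>\int(1-\psi)\,d\mu. \tag{9}$$

Let $\chi_j(u):=\min\{1,(j-\|u\|)^+\}$. Given $u^*\in U^*$, use (9) with $\psi=\chi_j\min\{1,j(u^*)^+\}$. Since $K$ is compact, monotone convergence gives $\int(u^*)^+d\mu\le\max_Ku^*$. So every $u^*$ is integrable.

Next, (9) and Lemma 3.4(ii) give $a(\chi_j)\to0$. By dominated convergence, $\mu$ has barycenter $0$. The function $\overline m-\alpha$ is nonnegative and lower semi-continuous, so narrow convergence yields

$$\int\overline m\,d\mu\le\beta. \tag{10}$$

*Necessity in (a).* Assume exactness on $\mathcal F_0(C)$. We first show that, for every $S\subset C$,

$$0\in\overline{\mathrm{co}}\,S\ \Longrightarrow\ 0\in\overline{\mathrm{co}_kS}. \tag{11}$$

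We may assume $S$ closed. For $f:=f_{S,1+\|\cdot\|}$ we have $\beta(f)=0$, so $\beta_k(f)=0$ by Lemma 3.3(ii). Thus there are probabilities $\mu_n$ supported by at most $k$ points of $C$, whose barycenters tend to $0$, with $\int_{C\setminus S}(1+\|u\|)\,d\mu_n\to0$. Their normalized restrictions to $S$ prove (11).

*Step 1: $\dim E<k$.* Otherwise $K$ contains linearly independent vectors $x_1,\dots,x_k$. The set $\{x_1,\dots,x_k,-\frac1k\sum x_i\}$ then violates (11).

*Step 2: if $(a_n)$ and $(b_n)$ are bounded sequences in $C$ with $a_n+b_n\to0$, then $(b_n)$ has a convergent subsequence.* If not, we may assume that the $b_n$ are $3c$-separated for some $c>0$. Only finitely many of them lie within distance $c$ of a given finite-dimensional subspace. After a further extraction,

$$d\big(b_{n+1},\operatorname{span}\{a_j,b_j:j\le n\}\big)\ge c .$$

Set $s_n:=(a_n+b_{n+1})/2\in C$ and $S:=\{s_n:n\ge1\}$. Then $0\in\overline{\mathrm{co}}\,S$, because

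$$\frac1N\sum_{n=1}^Ns_n=\frac1{2N}\Big(\sum_{n=1}^N(a_n+b_n)+b_{N+1}-b_1\Big)\to0 .$$

On the other hand, $s_n$ is at distance at least $c/2$ from the span of its predecessors. Let $M:=\sup\|s_n\|$. For $n_1<\dots<n_k$ and convex weights $\lambda_i$, put $y_j:=\sum_{i\le j}\lambda_is_{n_i}$. Then $\lambda_jc/2\le\|y_j\|$, and hence $\|y_{j-1}\|\le(1+2M/c)\|y_j\|$. Summing over $j$ gives

$$c/2\le k(1+2M/c)^{k-1}\|y_k\| .$$

So $0\notin\overline{\mathrm{co}_kS}$, contrary to (11).

*Step 3: $0$ is a point of continuity.* Otherwise, after shrinking its terms towards $0$, we find a weakly null net in $C$ of constant norm $r>0$. Let $Q$ be a continuous projection onto the finite-dimensional space $E$. The net eventually lies in

$$S:=\{u\in C:\|u\|=r,\ \|Qu\|\le r/2\}.$$

By (11), a sequence in $\mathrm{co}_kS$ tends to $0$. Write its $n$-th term as $a_n+b_n$, where $b_n$ is a summand with weight at least $1/k$. Both $a_n$ and $b_n$ lie in $C$. By Step 2, $(b_n)$ has a cluster point $b$, and $b\in K$. Then $Qb=b$, whereas $\|b\|\ge r/k$ and $\|Qb\|\le\|b\|/2$. This is impossible.

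*Necessity in (c) when $\Phi\ne C$.* Assume exactness on $\mathcal F_0(C)$, and fix $v\in C\setminus\Phi$.

Suppose that $\Phi$ contains a half-line. Its direction $h\ne0$ lies in $E$ and is a recession direction of $C$. After scaling, $-h\in C$. The set $S:=\{v+nh:n\ge1\}$ is closed, countable and contained in $C\setminus\Phi$. Let $f:=f_{S,\|\cdot+h\|}$. We have $\beta(f)=0$, because $f(-h)=0$ and

$$\frac1{n+1}(v+nh)+\frac n{n+1}(-h)\to0 .$$

By (6), probabilities on $C$ with barycenter $0$ give no mass to $S$. Jensen's inequality then gives $\beta_{\rm bar}(f)\ge\|h\|$. By Lemma 3.3(ii), this contradicts exactness.

Suppose next that (7) cannot be satisfied for some $\varepsilon>0$, and write $\rho_Y:=\min\{1,d(\cdot,Y)\}$. We claim that, for every nonempty finite $Y$ and every $\eta>0$, some finitely supported probability $\mu$ on $C$ has barycenter of norm less than $\eta$ and satisfies $\int\rho_Y\,d\mu>\varepsilon$.

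If not, the concave hull of $\rho_Y$ on $C$, which is at most $1$, is majorized by $\varepsilon+\|\cdot\|/\eta$. The sandwich theorem places a continuous affine function between the two, and (7) follows. This proves the claim. Moving the atoms slightly towards $v$, we may also require that they lie outside the face $\Phi$.

Start with $Y_1:=\{0\}$. Choose such a measure $\mu_n$ for $Y_n$ and $\eta=1/n$, and set

$$Y_{n+1}:=Y_n\cup\operatorname{supp}\mu_n,\qquad S_n:=\{u\in\operatorname{supp}\mu_n:d(u,Y_n)\ge\varepsilon/2\}.$$

Then $\mu_n(S_n)\ge\varepsilon/2$. The finite sets $S_n$ are at mutual distance at least $\varepsilon/2$, so $S:=\bigcup S_n$ is closed. It is also countable and disjoint from $\Phi$. By (6),

$$\beta(f_{S,1})\le1-\varepsilon/2<1=\beta_{\rm bar}(f_{S,1}),$$

which again contradicts exactness.

*Necessity in (c) when $\Phi=C$ and $\dim C\ge2$.* Assume exactness on $\mathcal F(C)$. Let $u^*$ be any functional that does not vanish identically on $C$, and put $C':=C\cap\{u^*\ge0\}$. The smallest face of $C'$ containing $0$ is $C\cap\ker u^*$, which differs from $C'$. Since $\mathcal F_0(C')\subset\mathcal F(C)$, the preceding case applies to $C'$. Thus $C\cap\ker u^*$ contains no half-line and, by Lemma 3.4(ii), $K\cap\ker u^*$ is compact.

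As $\dim C\ge2$, we can choose $u^*$ to vanish on any prescribed direction. So $C$ contains no half-line.

Now fix $u^*$, and take $e\in K$ with $\langle u^*,e\rangle\ne0$. Every bounded subset of $K$ lies in $M(K\cap\ker u^*)+[-M,M]e$ for some $M$, and is therefore relatively compact. Hence $C\subset E$ is covered by countably many compact sets. By Baire's theorem, some point of $C$ has a compact neighborhood in $C$. Homotheties centered at this point show that all bounded subsets of $C$ are relatively compact. A closed convex set with this property and with no half-line is bounded. So $C$ is compact, and thus tight at $0$.

*Necessity in (b).* Exactness of $(T_{\rm co})$ implies that of $(T_{\rm bar})$. By (c), $0$ is a point of continuity and $\Phi$ contains no half-line. It remains to prove $\dim E<\infty$, since boundedness of $\Phi$ then follows.

If $\dim E=\infty$, choose a biorthogonal system $(x_n,x_n^*)_{n\ge0}$ in $E\times U^*$, scaled so that $x_n\in K/2$ and $x_n\to0$. Put $x:=\sum_{n\ge1}2^{-n}x_n$ and

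$$S:=\{x_0,\,-x_0-x\}\cup\{x_0+x_n:n\ge1\}.$$

This is a compact subset of $K$, and $0\in\overline{\mathrm{co}}\,S$. Suppose that a finite convex combination of its points vanishes. Applying $x_n^*$ for large $n$ shows that $-x_0-x$ has weight zero. Applying $x_0^*$ then gives $1=0$. So the indicator function of $S$ has $\beta=0$ and $\beta_{\rm co}=+\infty$, and Lemma 3.3(ii) contradicts exactness. $\square$

**Remark 3.5.** Theorem 2.2 is sharp in two respects.

- For $C=U=\mathbb R^k$, part (a) gives an $F\in\mathcal F_0(C)$ that satisfies $(T_k)$ but not $(MS)$. Its index must equal $k$. Hence $\delta+1$ cannot be lowered.
- For the positive cone $C$ of $\ell_2$, Remark 2.3 gives $\delta=0$ on $\mathcal F_0(C)$. But $0$ is not a point of continuity, so no test $(T_k)$ is exact. Hence the weak closure is needed in general.

**Remark 3.6.** If $C$ lies in a line, then $(T_{\rm co})$ and $(T_{\rm bar})$ are always exact. Either $\operatorname{dom}m$ lies in a half-line issuing from $0$, and (b) applies, or $\mathrm{co}\,\overline m$ has a subgradient at $0$.

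## 4. Value functions with a prescribed bounded domain.

On the smaller class $\mathcal F_0(C)$, a test may also be exact for a reason of Slater type. Let $C$ be bounded. Then $E$ is a Banach space for the norm $\|\cdot\|_E$ whose unit ball is $K$. Let $G$ be the norm closure in $E^*$ of the restrictions of the elements of $U^*$, and consider the condition

$$(S)\qquad\Phi=C\quad\text{and}\quad G=E^* .$$

The Attouch–Brezis condition [1], that $\mathbb R_+C$ be a closed subspace, implies $(S)$ by the open mapping theorem. Condition $(S)$ also holds whenever $\Phi=C$ and $E$ is reflexive.

**Theorem 4.1.** *Let $C\ni0$ be a bounded closed convex subset of a Banach space.*

*(a) The test $(T_{\rm bar})$ is exact on $\mathcal F_0(C)$ if and only if $(S)$ holds or $C$ is tight at $0$.*

*(b) The test $(T_{\rm co})$ is exact on $\mathcal F_0(C)$ if and only if either $(S)$ holds, or all three of the following conditions hold:*

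- *$C$ is tight at $0$;*
- *every probability on $C$ with barycenter $0$ is carried by $\Phi$;*
- *$G$ contains no isomorphic copy of $\ell_1$.*

**Proof of Theorem 4.1.** We start with three preliminary facts.

First, if $\Phi=C$, then

$$C\subset MK\quad\text{for some }M>0. \tag{12}$$

Indeed, by Baire's theorem some $nK$ contains a neighborhood in $C$ of a point $u_0$. As $C$ is bounded, it contains $u_0+\theta(C-u_0)$ for some $\theta>0$.

Second, let $F\in\mathcal F_0(C)$. The sets $K\cap\{\overline m\le n\}$ are closed in $E$ and cover $K$, so one of them contains a ball $u_0+rK$. Since $\overline m(-u_0)<+\infty$, the proper convex function $\mathrm{co}\,\overline m$ is bounded above on $(r/2)K$. Its restriction to $E$ therefore has a subgradient $\xi\in E^*$ at $0$, and

$$\overline m(u)\ge\beta_{\rm co}(m)+\xi(u)\qquad\forall u\in\Phi. \tag{13}$$

Third, if $C$ is tight at $0$, then $K$ is compact in $U$ by Lemma 3.4. The space $G$ embeds isometrically into the space of continuous functions on $K$, so it is separable. By the bipolar theorem, evaluation maps $K$ onto the unit ball of $G^*$. Thus $E=G^*$, and on multiples of $K$ the weak* topology coincides with the norm topology of $U$.

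*Sufficiency.* Assume $(S)$. By (12), the form $\xi$ in (13) is a uniform limit on $C$ of elements of $U^*$. Hence $\beta\ge\beta_{\rm co}$, and both tests are exact. If $C$ is tight at $0$, then $(T_{\rm bar})$ is exact by Theorem 3.2(c).

Assume now the three conditions in (b). Let $\mu$ be a probability on $C$ with barycenter $0$ that satisfies (10). By the Odell–Rosenthal theorem and density, there are $u_j^*\in U^*$ converging to $\xi$ pointwise on $E$, hence $\mu$-almost everywhere.

For every Borel set $B\subset C$,

$$\int_Bu\,d\mu=-\int_{C\setminus B}u\,d\mu\in K,$$

so the sequence $\int_Bu_j^*\,d\mu$ converges. The Vitali–Hahn–Saks theorem and Vitali's convergence theorem give $u_j^*\to\xi$ in $L^1(\mu)$. Thus $\int\xi\,d\mu=0$, and integrating (13) yields $\beta_{\rm co}\le\beta$.

*Necessity in (a).* Suppose that $(S)$ fails and that $C$ is not tight at $0$. By Theorem 3.2(c), we may assume $\Phi=C$. Then there is $\zeta\in E^*\setminus G$, and $K$ is not compact, by (12).

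The restriction of $\zeta$ to $K$ is discontinuous at $0$ for the norm of $U$; the argument is that of Grothendieck's completeness theorem. Continuity would give, for each $\varepsilon>0$, an estimate $|\zeta|\le\varepsilon\|\cdot\|_E+R\|\cdot\|$ on $E$. By the Hahn–Banach theorem, $\zeta$ would then lie within $\varepsilon$ of $G$. So there are $q_n\in K$ and $c>0$ with $\|q_n\|\to0$ and $\zeta(q_n)\ge2c$.

The set $K$ lies in the sum of a segment and a multiple of $K\cap\ker\zeta$. Hence $K\cap\ker\zeta$ contains a sequence $(x_n)$ that is uniformly separated in $U$. The set

$$S:=\{(q_n\pm x_n)/2:n\ge1\}\subset K$$

is countable and closed, and $\zeta\ge c$ on $S$. Since $q_n/2\in\mathrm{co}\,S$, we have $\beta(f_{S,1})=0$.

Let $\mu$ be a probability on $C$ with barycenter $0$, and let $\theta:=\mu(C\setminus S)$. The series $\sum_{s\in S}\mu(\{s\})s$ converges in $E$. Its sum is $-\int_{C\setminus S}u\,d\mu$, which lies in $\theta MK$. Applying $\zeta$ gives

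$$c(1-\theta)\le\theta M\|\zeta\|_{E^*}.$$

Thus $\beta_{\rm bar}(f_{S,1})>0$, and the test is not exact by Lemma 3.3(ii).

*Necessity in (b).* Suppose that $(T_{\rm co})$ is exact and that $(S)$ fails. By (a), $C$ is tight at $0$.

Suppose that a probability $\mu$ on $C$ with barycenter $0$ is not carried by $\Phi$. Choose a compact set $S\subset C\setminus\Phi$ with $\mu(S)>0$. By (6),

$$\beta(f_{S,1})\le1-\mu(S)<1=\beta_{\rm co}(f_{S,1}),$$

contrary to exactness.

Suppose finally that $G$ contains $\ell_1$. We use a one-sided version of the phenomenon, due to Haydon [10], that norm closed and weak* closed convex hulls then differ in $G^*$.

Let $B_G$ be the unit ball of $G$. The set $P:=\{p\in G:p\le1\text{ on }\Phi\}$ is closed, convex and contained in $B_G$. If $u\in E$ satisfies $|p(u)|\le1$ for all $p\in P$, then $\pm u\in C$, so $u\in K$. By the bipolar theorem, $B_G\subset\overline{P-P}$. Successive approximation now writes each element of $B_G$ as $\sum_{n\ge0}2^{-n}(p_n'-p_n'')$ with $p_n',p_n''\in P$. Hence $B_G\subset2(P-P)$.

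It follows that some sequence in $P$ has no weakly Cauchy subsequence. By Rosenthal's theorem, $P$ contains a sequence $(p_n)$ equivalent to the basis of $\ell_1$. The map

$$J:E\to\ell_\infty,\qquad Ju:=(p_n(u))_n,$$

is the adjoint of an isomorphic embedding. So it is weak* continuous, and $J(\rho K)$ contains the unit ball for some $\rho>0$.

Let $\lambda$ be the usual product probability on $\Delta:=\{0,1\}^{\mathbb N}$, and let $(O_n)$ enumerate the clopen sets of measure at most $1/2$. The map $\sigma(\omega):=(1_{O_n}(\omega))_n$ is weak* continuous. Hence

$$S':=\rho K\cap J^{-1}(\sigma(\Delta))$$

is compact in $U$, and $J(S')=\sigma(\Delta)$. The weak* compact convex set $J(\overline{\mathrm{co}}\,S')$ contains $\int\sigma\,d\lambda=(\lambda(O_n))_n$. So some $v\in\overline{\mathrm{co}}\,S'$ satisfies $p_n(v)\le1/2$ for all $n$.

Put $S:=(v-S')/(2\rho)\subset K$. Then $0\in\overline{\mathrm{co}}\,S$. Every finite subset of $\Delta$ lies in some $O_n$, so each $a\in\mathrm{co}\,S$ satisfies $p_n(-a)\ge1/(4\rho)$ for some $n$.

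Consider a finitely supported probability on $C$ with barycenter $0$ that gives mass $\theta<1$ to $C\setminus S$. By (6), $-(1-\theta)a\in\theta\Phi$ for some $a\in\mathrm{co}\,S$. Applying the corresponding $p_n$ gives $(1-\theta)/(4\rho)\le\theta$. Therefore

$$\beta_{\rm co}(f_{S,1})\ge\frac1{1+4\rho}>0=\beta(f_{S,1}),$$

contrary to exactness. $\square$

**Remark 4.2.** The following four sets are symmetric, and none satisfies the Attouch–Brezis condition. Theorem 4.1 decides exactness on $\mathcal F_0(C)$ for each.

| $C$ | compact | $G$ | $(S)$ | $(T_{\rm co})$ exact | $(T_{\rm bar})$ exact |
|---|---|---|---|---|---|
| unit ball of $\ell_2$, in $U=\ell_3$ | no | $\ell_2$ | yes | yes | yes |
| unit ball of $\ell_1$, in $U=\ell_2$ | no | $c_0$ | no | no | no |
| $\{u\in\ell_2:\sum n\lvert u_n\rvert\le1\}$ | yes | $c_0$ | no | yes | yes |
| $\{u\in\ell_2:\sup n\lvert u_n\rvert\le1\}$ | yes | $\ell_1$ | no | no | yes |

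## 5. An application to the penalty method with additional equality constraints.

Let $X$ be a topological space, $\phi:X\to\mathbb R\cup\{+\infty\}$ lower semi-continuous, and $h:X\to\mathbb R^q$ continuous and bounded. Let $\pi:X\to\mathbb R_+$ be a penalty with zero set $A$, and assume that

$$\text{every sequence $(x_n)$ with $\pi(x_n)\to0$ has a cluster point in }A. \tag{14}$$

We minimize $\phi$ over $A\cap h^{-1}(0)$, assuming that $\phi$ is finite somewhere on this set. Define $F(x,(r,y)):=\phi(x)$ if $\pi(x)\le r$ and $h(x)=y$, and $F:=+\infty$ otherwise. Then

$$\sup(D)=\sup_{p\ge0,\ y^*\in\mathbb R^q}\ \inf_{x\in X}\big(\phi(x)+p\,\pi(x)+\langle y^*,h(x)\rangle\big).$$

**Corollary 5.1.** *Under these assumptions, $(MS)$ holds if and only if both of the following conditions hold:*

*(i) $\phi+p\pi$ is bounded below for some $p\ge0$;*

*(ii) some $\bar x\in A\cap h^{-1}(0)$ satisfies $\phi(\bar x)\le\sum_{i=0}^q\lambda_i\phi(x_i)$ for all $x_i\in A\cap\operatorname{dom}\phi$ and all convex weights with $\sum_{i=0}^q\lambda_ih(x_i)=0$.*

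**Proof of Corollary 5.1.** Since $h$ is bounded, (i) is equivalent to $(H_F)$. Assume it, so that $\beta\in\mathbb R$. By (1), every sum in (ii) is at least $\beta$.

Take $C:=\mathbb R_+\times B$, where $B$ is a closed ball centered at $0$ that contains $h(X)$. Then $\Phi=\{0\}\times B$. If $((0,y),t)\in\overline{\mathcal A_F}$, there are $x_n$ with $\pi(x_n)\to0$, $h(x_n)\to y$ and $\limsup\phi(x_n)\le t$. By (14), some $x\in A$ satisfies $h(x)=y$ and $\phi(x)\le t$.

Relation (8) now shows that one of the sums in (ii) equals $\beta$. So (ii) states that a feasible point has value at most $\beta$, which is $(MS)$. $\square$

**Remark 5.2.** For $q=0$, the proof shows that (ii) follows from (i). This recovers the known behavior of scalar penalties; see [8, Theorem 3.1] and [7, Theorem 2].

For $\pi=d(\cdot,A)$, assumption (14) holds when $A$ is weakly compact in a normed space equipped with its weak topology. It does not follow from compactness in an arbitrary topology coarser than the metric one, and it should be added to [8, Theorem 3.1] in that generality.

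To see this, take in $\ell_2$ the sets $A=\{0\}\cup\{e_n:n\ge1\}$ and $X=A\cup\{(1+1/n)e_n:n\ge1\}$. Topologize $A$ as the one-point compactification of $\{e_n\}$, and $X$ as the disjoint union of $A$ and a discrete set. The function $\phi$ equal to $0$ on $A$ and to $-1$ elsewhere is bounded and continuous. Yet $\sup(D)=-1<0=\min(P)$.

## 6. Conclusions

When the dual value is finite, the min-sup property is decided by weak limits of convex combinations of $\delta+1$ points, and this number cannot be reduced in general. In Banach spaces, Theorem 3.2 and Remark 3.6 identify every closed convex set $C\ni0$ for which each of the three weaker tests is exact on $\mathcal F(C)$. Together with Theorem 4.1, they also settle the class $\mathcal F_0(C)$ for bounded $C$. For unbounded $C$, our description on $\mathcal F_0(C)$ is complete for $(T_k)$, and for $(T_{\rm bar})$ when $\Phi\ne C$. The remaining unbounded cases are not treated here.
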